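# A Short Correctness Proof for the Support Triangle Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network verifiers depend on sound over-approximations of activation functions. The *Support Triangle Machine* (STM) of Li and Hao builds one by cutting the input domain into slabs, deriving linear constraints on each slab, and imposing all of them on the whole domain. The difficulty in proving STM correct is to show that a constraint stays valid outside its own slab.

This work settles that point with one line segment. The proof rests on two observations: *(i) each lifted constraint is tight at a point strictly between the walls of its slab*, and *(ii) a segment from that point to a point of the graph outside the slab crosses a wall where the constraint holds*. We obtain the correctness theorem in its original setting: convex polyhedral inputs and single-neuron approximations, any activation function, any support triangles, and exact arithmetic. The proof needs no visibility analysis, no induction on the number of slabs, and no earlier soundness theorem.

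**Key Words and Phrases:** Convex Approximation, Soundness, Support Triangle Machine

## 1 Introduction

A verifier for deep neural networks (DNNs) can be trusted only if its approximations contain every behavior of the network. This is usually easy to check for one neuron, where the approximation is a polygon. It is harder for a group of neurons, where the approximation lives in a space of higher dimension. Li and Hao [4] introduced STM to turn approximations of the first kind into approximations of the second. Their main theorem [4, Theorem 4.7] says that the output of STM contains the graph of the activation function.

**Motivation.** The proof in [4], which is the only one we know, goes through a compositionality lemma [4, Lemma 4.6]. That lemma is argued by induction on the number of linear pieces in a single-neuron bound. The case of one piece is referred to WraLU [5]. The case of two pieces introduces upper and lower observability between points, considers the edges of an enlarged convex hull, and distinguishes adjacent from non-adjacent supporting hyperplanes. Further pieces are handled by analogy with the case of two.

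**This Work.** We check each constraint separately, so different pieces never have to be compared. The idea is to *work in the convex region under the line of a single piece*. This region contains the entire graph. On the two walls of the slab, it lies under the support triangle, so the constraint holds there. The constraint is also tight at a point of the region between the walls. Along a line, an affine function that is zero at one point and nonnegative at a later point stays nonnegative from there on. Hence the constraint holds beyond the walls.

**Main Contributions.**

- We give a short, self-contained proof that STM, run in exact arithmetic on convex polyhedral data, returns an over-approximation (Theorem 4.2). The case of one piece is proved along the way.
- We isolate the tightness property that makes the slabs compose, and show by example that it cannot be dropped.

**Paper Outline.** Sect. 2 states the problem. Sect. 3 describes the constraints obtained from one triangle. Sect. 4 proves the theorem. Sect. 5 discusses earlier work, and Sect. 6 concludes. The whole argument consists of the proofs of Lemma 3.2, Lemma 4.1 and Theorem 4.2.

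**Notations.** Inputs are $x_1,\dots,x_n$ and outputs are $y_1,\dots,y_n$. While output $d$ is being processed, $\pi$ denotes projection to the $(x_d,y_d)$-plane, and $x_d(Q)$ is the $x_d$-coordinate of a point $Q$. A point lies *under* a set if it can be moved into the set by adding a nonnegative amount to $y_d$.

## 2 Convex Approximation Lifting

This section fixes the problem that STM solves.

*Definition 2.1 (Convex Approximation Lifting [4]).* A CAL problem $(X,F,\mathcal S)$ consists of:

- a convex polyhedron $X\subseteq\mathbb R^n$, whose projection to the $d$-th axis is written $X_d$;
- a function $F:\mathbb R\to\mathbb R$;
- for each $d$, a convex polyhedron $\mathcal S_d\subseteq\mathbb R^2$ that contains the graph of $F$ over $X_d$.

For $0\le d\le n$, put
$$\Gamma_d=\{(x,F(x_1),\dots,F(x_d)) \mid x\in X\}.$$
A solution is a convex set containing $\Gamma_n$, the graph denoted $(X,F(X))$ in [4].

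The upper boundary of $\mathcal S_d$ over $X_d$ consists of linear *pieces*, each of the form $y=\ell(t)$ on an interval. A convex polyhedron in the plane lies under the whole line through any of its upper edges. Every piece therefore satisfies
$$F(t)\le \ell(t)\qquad\text{for all } t\in X_d. \tag{1}$$
Replacing $y_d$ by $-y_d$ exchanges the upper and lower boundaries, so we discuss only the upper one.

## 3 Support Triangle

This section restates the triangle lifting technique of [4] in formulas and records two properties of its constraints.

### 3.1 Triangle Lifting Technique

*Definition 3.1 (Support Triangle [4]).* Let $\ell$ be a piece on $[a,c]$, with endpoints $A=(a,\ell(a))$ and $C=(c,\ell(c))$. A triangle $\Delta ABC$ in the strip $a\le t\le c$ is a *support triangle* if each of its points $(t,y)$ satisfies $F(t)\le y\le\ell(t)$.

The technique takes a polyhedron $P$ in the variables $(x,y_1,\dots,y_{d-1})$. It always emits the constraint $y_d\le\ell(x_d)$. If the triangle degenerates to a segment, or no triangle is available, it emits nothing else. Suppose, then, that $a<c$ and that $B$ is strictly below $\overline{AC}$. Define
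$$K=(P\times\mathbb R)\cap\{y_d\le\ell(x_d)\},\qquad P_1=K\cap\pi^{-1}(\overline{AB}),\qquad P_2=K\cap\pi^{-1}(\overline{BC}).$$
The sets $P_1$ and $P_2$ are the *supporting faces*. A facet of either is *open* if it is not contained in their common part, which projects to $B$. Each further constraint comes from a hyperplane through an open facet of one supporting face and a vertex of the other, with the vertex chosen so that the hyperplane wraps the faces. Reflecting $x_d$ exchanges the two faces, so it suffices to describe an open facet $H$ of $P_1$.

**Pairing.** Write the line $AB$ as $g=0$, where $g$ is affine in $(x_d,y_d)$ and $g(C)>0$. The face $P_1$ is defined by $g=0$, the constraints of $K$, and one inequality that ends the side at $B$. Since $H$ is open, it equals $P_1\cap\{h=0\}$ for some defining constraint $h\ge0$ of $K$.

Vertices of $P_2$ with $g=0$ already belong to $P_1$ and are not candidates. For a vertex $V$ with $g(V)>0$, the hyperplane through $H$ and $V$ is $h=\frac{h(V)}{g(V)}\,g$. (If $P$ is not full-dimensional, hyperplanes are read in the affine hull of $K$.) The resulting constraint cuts off every candidate with a smaller ratio. The "proper vertex" of [4, Example 3.3] must therefore minimize the ratio, and the emitted constraint is
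$$\varphi:=h-\mu g\ \ge\ 0,\qquad \mu=\min\left\{\frac{h(V)}{g(V)}\ \middle|\ V \text{ a vertex of } P_2,\ g(V)>0\right\}. \tag{2}$$
If there is no candidate, nothing is emitted. Note that $\mu\ge0$, and that $\mu=0$ just returns the constraint $h\ge0$.

### 3.2 Two Properties of the Lifted Constraints

We use one textbook fact: an affine function that is bounded below on a polyhedron with at least one vertex attains its minimum at a vertex [1, Sect. 2.6].

**Lemma 3.2.** *Every function $\varphi$ in (2) has the following properties:*

1. *$\varphi\ge0$ at each point under $P_1\cup P_2$;*
2. *$\varphi(O)=0$ for some $O\in K$ with $a<x_d(O)<c$.*

*Proof.* On $P_1$ we have $\varphi=h\ge0$. On $P_2$, the function $\varphi$ is bounded below by $-\mu g(C)$ and is nonnegative at every vertex by the choice of $\mu$. So $\varphi\ge0$ on $P_2$ as well. The coefficient of $y_d$ in $h$ is at most zero, by the definition of $K$. Its coefficient in $g$ is at least zero, since either $C$ is above the line $AB$ or that line is vertical. Lowering $y_d$ therefore cannot decrease $\varphi$, which proves the first property.

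For the second, take $W\in H$ with $\pi(W)\ne B$, and let $V$ attain the minimum in (2). Both points lie in $K$ and are zeros of $\varphi$. Since $\pi(W)\in\overline{AB}\setminus\{B\}$ and $\pi(V)\in\overline{BC}\setminus\{B\}$, we have $a\le x_d(W)<c$ and $a<x_d(V)\le c$. Take $O$ to be the midpoint of $W$ and $V$. □

## 4 Support Triangle Machine

This section recalls the full algorithm and proves it correct.

### 4.1 Overview of STM

STM starts from $\mathcal M_0=X$ and performs the following round for $d=1,\dots,n$.

1. For each upper piece of $\mathcal S_d$, choose a support triangle if one is available, and apply triangle lifting with $P=\mathcal M_{d-1}$.
2. Treat each lower piece in the same way, with the sign of $y_d$ reversed.
3. Let $\mathcal M_d$ be the conjunction of all emitted constraints. The constraints of $\mathcal M_{d-1}$ may be kept or dropped.

The output is $\mathcal M_n$. This description follows the text of [4, Sects. 4.1 and 4.2]. The printed Algorithm 3 of [4] has $X$ in two places where that text has $\mathcal M_{d-1}$ and $\mathcal M_n$.

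### 4.2 Approximation Composition

A constraint (2) is computed from the slab $a\le x_d\le c$ alone. We now show that it holds on the entire graph.

**Lemma 4.1 (Global Validity).** *If $P\supseteq\Gamma_{d-1}$, then every constraint emitted by triangle lifting holds on $\Gamma_d$.*

*Proof.* Let $G\in\Gamma_d$. By (1) and the hypothesis, $G\in K$. In particular, $G$ satisfies $y_d\le\ell(x_d)$. Now consider a constraint $\varphi\ge0$ from (2).

If $a\le x_d(G)\le c$, then $G$ lies under $P_1\cup P_2$ by Definition 3.1. Lemma 3.2 gives $\varphi(G)\ge0$.

Otherwise, let $O$ be the point from Lemma 3.2. The segment from $O$ to $G$ crosses one of the walls $x_d=a$ and $x_d=c$ at a point
$$R=(1-\theta)O+\theta G,\qquad 0<\theta<1.$$
Since $K$ is convex, $R\in K$. So $\pi(R)$ lies under $A$ or $C$, and hence $R$ lies under $P_1\cup P_2$. By Lemma 3.2,
$$0\le\varphi(R)=(1-\theta)\varphi(O)+\theta\varphi(G)=\theta\,\varphi(G).$$
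Thus $\varphi(G)\ge0$. □

**Theorem 4.2 (Correctness of STM [4, Theorem 4.7]).** *For every CAL problem as in Definition 2.1 and every choice of support triangles, the output $\mathcal M_n$ of STM in exact arithmetic is a convex over-approximation of $(X,F(X))$.*

*Proof.* We have $\mathcal M_0=\Gamma_0$. Suppose $\mathcal M_{d-1}\supseteq\Gamma_{d-1}$. Any constraint kept from $\mathcal M_{d-1}$ holds on $\Gamma_d$. Every new upper or lower constraint holds there by Lemma 4.1. Hence $\mathcal M_d\supseteq\Gamma_d$, and by induction $\mathcal M_n\supseteq\Gamma_n$. As an intersection of half-spaces, $\mathcal M_n$ is convex. □

### 4.3 Discussion

The proof assumes no continuity of $F$ and no boundedness or full dimension of $X$. The triangles need not touch the graph, and they may have a vertical side, as happens for box approximations. A half-space containing $\Gamma_d$ also contains its convex hull, so the compositionality lemma of [4] follows from Lemma 4.1.

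The next example traces the argument and shows that the second property in Lemma 3.2 is needed.

*Example 4.3.* Let $F(t)=\min(\max(t,0),1)$, and let $X$ be the triangle with vertices $(-1,0)$, $(0,0)$ and $(2,2)$. Take $\mathcal S_1$ to be the convex hull of the graph over $[-1,2]$. Its first upper piece is $\ell(t)=(t+1)/2$ on $[-1,1]$. This piece has the support triangle $A=(-1,0)$, $B=(0,0)$, $C=(1,1)$, with $g=y_1$.

The constraint $h=x_2\ge0$ defines an open facet of $P_1$. In the coordinates $(x_1,x_2,y_1)$, the candidate vertices are $(1,1,1)$ and $(1,\frac43,1)$. Thus $\mu=1$ and $\varphi=x_2-y_1$. With $W=(-1,0,0)$ we get $O=(0,\frac12,\frac12)$. For the graph point $G=(2,2,1)$, the crossing is $R=(1,\frac54,\frac34)$, and $\varphi(G)=2\varphi(R)=1$.

Now apply formula (2) to the constraint $2-x_1\ge0$, which is valid on $X$ but does not touch $P_1$. The result is $y_1\le2-x_1$. It holds under both supporting faces and is even tight on the wall $x_1=1$, yet it excludes $G$. So validity on the slab alone is not enough, and an implementation cannot use arbitrary valid constraints in place of open facets in (2). □

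## 5 Related Works

This section identifies the sources of the construction and of the ideas in the proof.

### 5.1 Convexity and Convex Hulls

The ratio test in (2) rotates a hyperplane about a face until it meets a vertex. This is the pivot step of gift wrapping, due to Chand and Kapur [3]. The segment in Lemma 4.1 adapts the standard proof that a local minimum of a convex program is global [2, Sect. 4.2.2]. Our contribution is the choice of the convex set $K$ and the point $O$ that make this argument apply to STM.

### 5.2 DNN Verification

The k-ReLU framework [8] approximates several ReLU neurons jointly. PRIMA [7] handles general activations by splitting the input into regions and over-approximating the convex hull of the lifted regions. STM conjoins the regional constraints directly, which is why it needs Lemma 4.1. Pairing facets with vertices is due to WraLU [5]. The first property in Lemma 3.2 expresses its wrapping principle, and we claim no novelty for it. WraAct [6] also uses functions with two linear pieces to approximate the hulls of general activations.

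The closest work is that of Li and Hao [4], to whom the CAL problem, support triangles, STM and the statement of Theorem 4.2 are due. Their proof also draws a segment and uses the convexity of $X$ and $\mathcal S_d$, in order to rule out observability between the faces of two triangles. Here the segment starts at a zero of the constraint, so it gives the required inequality directly and involves only one triangle.

## 6 Conclusion

We have given a short proof that STM is sound for convex polyhedral data in exact arithmetic. Each lifted constraint holds under the supporting faces and is tight between the walls of its slab, and convexity carries it to the rest of the graph. The proof of Lemma 4.1 uses only these two properties of $\varphi$, so it also applies to any other lifting rule that provides them.
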